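# A short convergence proof for level-regularized decomposition of multistage stochastic linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short convergence proof for the normal-level nested decomposition of van Ackooij, de Oliveira and Song. The assumptions are theirs: a finite scenario tree, relatively complete recourse, compact feasible sets, basic dual solutions, and the minimum upper bound rule for the levels. An iteration that neither adds a cut nor stops must lower the best recorded cost of some node by a fixed fraction of the previous gap. The gaps are therefore summable. For stagewise independent problems with independent sampling, the same argument gives almost sure convergence of normal-level SDDP with one normal scenario per iteration. This safeguard can be dropped if the levels follow the sampled minimum upper bound rule and trial points are selected by a fixed rule.

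**Keywords** Nested decomposition · SDDP algorithm · Level regularization · Stochastic optimization

## 1 Introduction

Multistage stochastic linear programs (MSLPs) describe planning problems, such as hydrothermal scheduling, in which decisions alternate with observations. On a scenario tree they are usually too large to be solved directly. *Nested decomposition* (ND) [2] and *stochastic dual dynamic programming* (SDDP) [10] instead alternate a forward step, which produces trial points, with a backward step, which refines cutting-plane models of the future cost. A recent survey is [5].

Cutting-plane iterates tend to oscillate, and several authors have stabilized the forward step. Sen and Zhou [12] and Asamov and Powell [1] use quadratic penalties. Van Ackooij, de Oliveira and Song [14] adapt the level method of [9]: a trial point need not minimize the model, provided that its model value is at most a prescribed level. Their main theorem [14, Proposition 2] states that the resulting *normal-level ND* converges when levels are set by the *minimum upper bound rule*.

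The proof in [14], the only one we know, follows the analysis of level methods. It bounds the slopes of the cuts, shows that level iterates are separated by a multiple of the gap, extracts a convergent subsequence, and invokes monotonicity of the gap. An induction on the stages distinguishes finitely many from infinitely many level iterates, and uniform compactness is derived from Hausdorff continuity of the feasible sets. General results on inexact forward steps [4,6,8] do not replace this argument. They take the forward errors as given, whereas here one has to show that the level rule controls them.

Our proof examines a single iteration and compares only costs. If the iteration adds no cut, then at a deepest node with a level iterate the model value bounds the actual cost of the policy. That cost is thus at most the level, which lies below the best cost recorded at the node. Since recorded costs are bounded from below, the gaps are summable. No slope bound, separation estimate or monotonicity of the gap is needed.

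The ingredients have precedents. Finiteness of the set of cuts is the argument of Philpott and Guan [11] and Shapiro [13]. It is also used in [14], together with the exactness of the models under normal iterates. The induction in our Lemma 2 is the familiar telescoping of Bellman residuals; see [3, Lemma 2] and [8, Lemma 3.2]. Leclère [8] also sums gaps against a bounded potential, built in his case from the lower models. Adding up sufficient decreases is the classical treatment of serious steps in proximal bundle methods [7]. Our contribution is to notice that the level rule of [14] forces such a decrease at a deepest level node.

Section 2 fixes the setting and Sect. 3 proves two short lemmas. The main theorem is proved in Sect. 4.1, using nothing beyond linear programming. Section 4.2, which is not needed for that proof, treats SDDP. It reproves [14, Proposition 3] and, for a fixed selection of trial points, removes the safeguard required there, as asked in [14, Sect. 6]. Section 5 concludes.

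## 2 Preliminaries on multistage stochastic linear programs and decomposition

Consider a finite scenario tree with stages $1,\dots,T$ and root $o$. A node $n$ has a parent $a(n)$, a set of children $C(n)$, a conditional probability $p_n>0$, and data $(c_n,A_n,B_n,b_n)$. Let
$$X_n(y):=\{u\ge 0:\ A_nu=b_n-B_ny\},$$
with the conventions $B_o=0$ and $x_{a(o)}=0$. A policy $x=(x_n)_n$ is feasible if $x_n\in X_n(x_{a(n)})$ for all $n$. We write $\mathcal P$ for the set of feasible policies. The expected cost of $x$ from node $n$ onward and the optimal value of the MSLP are
$$U_n(x):=c_n^\top x_n+\sum_{m\in C(n)}p_mU_m(x),\qquad z^*:=\min_{x\in\mathcal P}U_o(x).\tag{1}$$

We make the assumptions of [14] throughout.

- **(A1)** The set $X_n(x_{a(n)})$ is nonempty and compact whenever the decisions at the ancestors of $n$ are feasible.
- **(A2)** The backward step uses basic optimal dual solutions.

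**Remark 1** (*On compactness*) The polyhedron $\mathcal P$ is nonempty by (A1), and it is bounded. Indeed, let $d$ be a recession direction. If $d_{a(n)}=0$, then $d_n$ is a recession direction of a nonempty compact set $X_n(x_{a(n)})$, so $d_n=0$. Starting at the root gives $d=0$.

Each node carries a growing finite set $J_n$ of affine functions, called cuts. Leaves carry only the zero function, and the other sets are initially empty. Under stagewise independence the nodes of a stage may share one set. Let $\check{\mathcal Q}_n^k$ be the maximum of the cuts in $J_n$ at the end of iteration $k$, and put
$$f_n^k(u):=c_n^\top u+\check{\mathcal Q}_n^k(u),\qquad v_n^k(y):=\min_{u\in X_n(y)}f_n^k(u),\qquad \underline z^k:=v_o^k(0).\tag{2}$$
These quantities are nondecreasing in $k$.

**Backward step** The nodes visited by the forward step are processed from stage $T-1$ down to stage $1$. At node $n$, with trial point $y=x_n^k$, one solves for each child $m$ the dual of the linear program defining $v_m^k(y)$. With $J_m=\{u\mapsto\alpha_j+\beta_j^\top u\}_j$, this dual is
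$$\max_{\pi,\ \rho\ge0}\ \pi^\top(b_m-B_my)+\sum_j\rho_j\alpha_j\quad\text{s.t.}\quad A_m^\top\pi-\sum_j\rho_j\beta_j\le c_m,\quad\sum_j\rho_j=1.\tag{3}$$
At the computed solution, the objective of (3) is an affine function of $y$. The $p_m$-weighted sum of these functions is added to $J_n$. We call this cut *new* if it was not already in $J_n$. Strong duality gives
$$\check{\mathcal Q}_n^k(x_n^k)\ \ge\ \sum_{m\in C(n)}p_mv_m^k(x_n^k).\tag{4}$$
Weak duality gives $\check{\mathcal Q}_n^k\le\sum_{m\in C(n)}p_mv_m^k$ everywhere. By induction from the leaves, $f_n^k(x_n)\le U_n(x)$ for every $x\in\mathcal P$. Hence $\underline z^k\le z^*$.

**Forward step** Iteration $0$ uses arbitrary feasible decisions. At iteration $k\ge1$, each node $n$ receives a level $\ell_n^k$, equal to $-\infty$ at the leaves. Let $t$ be the stage of $n$, let $y=x_{a(n)}^k$, and let $\varphi_t$ be a finite convex stability function. The trial point $x_n^k$ solves
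$$\min_{u\in X_n(y)}\ \varphi_t(u)\quad\text{s.t.}\quad f_n^{k-1}(u)\le\max\{v_n^{k-1}(y),\,\ell_n^k\}.\tag{5}$$
This is subproblem (15)–(16) of [14]. The node is called *normal* if $\ell_n^k\le v_n^{k-1}(y)$, and a *level node* otherwise. Thus
$$f_n^{k-1}(x_n^k)=v_n^{k-1}(x_{a(n)}^k)\ \text{ at a normal node},\qquad f_n^{k-1}(x_n^k)\le\ell_n^k\ \text{ at a level node}.\tag{6}$$

## 3 Finitely many cuts and deepest level nodes

We first recall the finiteness argument of [11,13].

**Lemma 1** *There is a number $\nu<\infty$, depending only on the problem data, such that at most $\nu$ iterations add a new cut.*

*Proof* We show by backward induction that the cuts of each stage belong to a finite set determined by the data. This is clear at stage $T$. If it holds at stage $t+1$, then the feasible set of (3) at that stage, which does not depend on $y$, is one of finitely many polyhedra. Each has finitely many basic solutions. A cut at stage $t$ is determined by its node and one basic solution per child, so the claim holds at stage $t$. Cuts are never removed, and the lemma follows. □

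Now let $x^k$ be a policy obtained by solving (5) at every node, with arbitrary levels. We say that node $n$ is *tight* for $x^k$ if
$$\check{\mathcal Q}_n^{k-1}(x_n^k)\ \ge\ \sum_{m\in C(n)}p_mv_m^{k-1}(x_n^k).\tag{7}$$
Leaves are always tight.

**Lemma 2** *If every node is tight for $x^k$, then one of the following holds.*

(a) *All nodes are normal, $U_n(x^k)\le v_n^{k-1}(x_{a(n)}^k)$ for all $n$, and $U_o(x^k)=\underline z^{k-1}=z^*$.*

(b) *Some level node $n$ satisfies $U_n(x^k)\le\ell_n^k$.*

*Proof* We claim that $U_n(x^k)\le f_n^{k-1}(x_n^k)$ whenever all proper descendants of $n$ are normal. Argue by induction from the leaves. Each child $m$ of such a node satisfies $U_m(x^k)\le f_m^{k-1}(x_m^k)=v_m^{k-1}(x_n^k)$, by the induction hypothesis and (6). Hence, by (1) and (7),
$$U_n(x^k)\ \le\ c_n^\top x_n^k+\sum_{m\in C(n)}p_mv_m^{k-1}(x_n^k)\ \le\ f_n^{k-1}(x_n^k).$$
If all nodes are normal, the claim and (6) give (a), because $\underline z^{k-1}\le z^*\le U_o(x^k)$. Otherwise, apply the claim and (6) to a level node of largest stage to obtain (b). □

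## 4 Convergence of the regularized decompositions

### 4.1 The normal-level nested decomposition algorithm

Stagewise independence is not assumed in this subsection. Define the *record* of node $n$ by
$$R_n^k:=\min_{0\le i\le k}U_n(x^i).$$
The upper bound $\bar z^k$ may be either the current cost $U_o(x^k)$ or the best cost $R_o^k$. The proof covers both choices.

---

**Algorithm 1** Normal-level ND [14]

**Step 0: initialization.** Fix $\epsilon\ge0$ and $\gamma_1,\dots,\gamma_{T-1}>0$. Set $k=0$.

**Step 1: forward.** Run the forward step on the whole tree, obtaining $x^k$ and $\bar z^k$.

**Step 2: backward.** Run the backward step and compute $\underline z^k$.

**Step 3: loop.** Put $\mathtt{Gap}^k:=\bar z^k-\underline z^k\ge0$. If $\mathtt{Gap}^k\le\epsilon$, return the policy of cost $\bar z^k$. Otherwise increase $k$ by one and return to Step 1.

---

#### 4.1.1 Level parameters

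At each node $n$ of stage $t<T$ we require
$$\ell_n^k\ \le\ R_n^{k-1}-\gamma_t\,\mathtt{Gap}^{k-1}.\tag{8}$$
Equality is the minimum upper bound rule [14, (23)–(24)]. The inequality also allows several nodes to share the smallest of their records.

#### 4.1.2 Convergence analysis

Let $\gamma:=\min_t\gamma_t$ and $D:=\sum_n(\max_{\mathcal P}U_n-\min_{\mathcal P}U_n)$. By Remark 1, $D$ is finite. The next result contains [14, Proposition 2].

**Proposition 1** *Assume (A1) and (A2), and run Algorithm 1 with levels satisfying (8).*

(i) *If $\epsilon>0$, it returns an $\epsilon$-optimal policy at an iteration $k\le1+\nu+D/(\gamma\epsilon)$.*

(ii) *If $\epsilon=0$, it either returns an optimal policy or runs forever with $\sum_k\mathtt{Gap}^k<\infty$. In the latter case $\underline z^k\to z^*$, $\bar z^k\to z^*$, and every cluster point of the policies of cost $\bar z^k$ is optimal.*

*Proof* Let $\mathcal K$ be the set of iterations $k\ge1$ that add no new cut and do not stop. For $k\in\mathcal K$ the models of indices $k-1$ and $k$ coincide, so (4) says that every node is tight. Case (a) of Lemma 2 would give $\mathtt{Gap}^k=0$, and the algorithm would stop. Hence case (b) holds, and by (8) some node $n$ satisfies
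$$R_n^k\ \le\ U_n(x^k)\ \le\ \ell_n^k\ \le\ R_n^{k-1}-\gamma\,\mathtt{Gap}^{k-1}.$$
Records never increase, and their total decrease over all nodes and iterations is at most $D$. Therefore
$$\sum_{k\in\mathcal K}\mathtt{Gap}^{k-1}\ \le\ D/\gamma.\tag{9}$$
Each term in (9) exceeds $\epsilon$. By Lemma 1, at most $\nu$ nonfinal iterations $k\ge1$ lie outside $\mathcal K$. This gives the bound in (i) and the summability in (ii). The remaining assertions follow from $\underline z^k\le z^*\le\bar z^k$, closedness of $\mathcal P$ and continuity of $U_o$. □

### 4.2 The normal-level SDDP algorithm

Assume now stagewise independence, with one set of cuts per stage. Let $N$ be the number of scenarios.

---

**Algorithm 2** Normal-level SDDP [14], for $k=0,1,\dots$

**Step 1: forward.** Choose a sample size between $1$ and $N$. Draw that many scenarios from the scenario distribution, independently of each other and of the past. Run the forward step along them.

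**Step 2: backward.** Run the backward step at the visited nodes and compute $\underline z^k$.

---

The rule for breaking ties in (5) is chosen before each draw, so that decisions are nonanticipative. Given the past, the sample consists only of copies of any prescribed scenario with probability at least $\theta>0$, where $\theta$ is the $N$th power of the least scenario probability.

We use the following form of Lévy's conditional Borel–Cantelli lemma (cf. [15]). It is proved in the appendix.

**Lemma 3** *Let a number $a_k\ge0$ and a scenario $\omega_k$ be determined before the $k$th draw. Let $E_k$ be the event that the $k$th sample consists of copies of $\omega_k$. Almost surely, if $\sum_ka_k\mathbf 1_{E_k}<\infty$, then $\sum_ka_k<\infty$.*

#### 4.2.1 Convergence with one normal scenario

The *normal policy* of iteration $k$ is the policy that (5) defines on the whole tree when all levels are $-\infty$. The following is [14, Proposition 3], which is obtained there by appeal to [13].

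**Proposition 2** *Assume (A1) and (A2). In each iteration of Algorithm 2, let the levels be $-\infty$ along one sampled scenario and arbitrary elsewhere. Then, almost surely, the normal policy is optimal and $\underline z^k=z^*$ for all large $k$.*

*Proof* Let $x^k$ be the normal policy, which is determined before the draw. If some node $n$ is not tight for $x^k$, put $a_k=1$ and let $\omega_k$ pass through $n$. Otherwise put $a_k=0$. If $a_k=1$ and $E_k$ occurs, the forward step follows $x^k$ through $n$, and (4) yields
$$\check{\mathcal Q}_n^k(x_n^k)\ \ge\ \sum_{m\in C(n)}p_mv_m^{k-1}(x_n^k)\ >\ \check{\mathcal Q}_n^{k-1}(x_n^k).$$
A new cut has thus been added, so $\sum_ka_k\mathbf 1_{E_k}\le\nu$. By Lemma 3, almost surely all nodes are tight for all large $k$. Lemma 2(a) then applies. □

#### 4.2.2 Convergence without the safeguard

If $n$ is visited at iteration $k$, let $\tilde U_n^k$ be the average cost incurred from $n$ onward by the sampled scenarios through $n$. Let $\tilde R_n^k$ be the least such average up to iteration $k$, or $+\infty$ if $n$ has not been visited. Put $\tilde G^k:=\max\{0,\tilde U_o^k-\underline z^k\}$. At each node $n$ of stage $t<T$, we require the level to be chosen before the draw and to satisfy
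$$\ell_n^k\ \le\ \tilde R_n^{k-1}-\gamma_t\tilde G^{k-1},\qquad\gamma_t>0.\tag{10}$$
The rule [14, (26)–(27)] satisfies (10), since it takes a further minimum over the nodes of stage $t$ that have the same data as $n$. These levels define through (5) a policy $x^k$ on the whole tree, which the forward step follows along the sample.

**Proposition 3** *Assume (A1) and (A2), and run Algorithm 2 with levels satisfying (10). Suppose that the point selected in (5) depends only on the node and on the feasible set of (5), as it does for fixed strictly convex $\varphi_t$. Then, almost surely,*
$$\sum_{k\ge1}\big(U_o(x^k)-\underline z^{k-1}\big)<\infty.$$
*In particular, $U_o(x^k)\to z^*$ and $\underline z^k\to z^*$ almost surely.*

*Proof* All statements below hold almost surely. The argument for tightness in Proposition 2 applies unchanged to the present $x^k$. Moreover, every node is eventually visited. Together with Lemma 1, this gives a random $K$ such that, for $k\ge K$, all nodes are tight, the models $\check{\mathcal Q}_n^{k-1}$ no longer change, and the records $\tilde R_n^{k-1}$ are finite. The records are nonincreasing, and they are bounded from below by Remark 1.

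Call a scenario through $n$ *cheapest* if it minimizes the cost of $x^k$ from $n$ onward. A minimum is at most a mean, so
$$\tilde R_n^k\le U_n(x^k)\quad\text{if the $k$th sample consists of copies of a cheapest scenario through }n.\tag{11}$$

*Case 1: only finitely many iterations have all nodes normal.* Whenever some node $n$ satisfies $U_n(x^k)\le\ell_n^k$, put $a_k=\tilde G^{k-1}$ and let $\omega_k$ be a cheapest scenario through $n$. Otherwise put $a_k=0$. For $k\ge K$, on $E_k$, (10) and (11) show that some record decreases by at least $\gamma a_k$, where $\gamma=\min_t\gamma_t$. Hence $\sum_ka_k\mathbf 1_{E_k}<\infty$, and Lemma 3 gives $\sum_ka_k<\infty$. In the present case, Lemma 2(b) gives $a_k=\tilde G^{k-1}$ for all large $k$. Thus $\sum_k\tilde G^k<\infty$.

Now take instead $a_k=U_o(x^k)-\underline z^{k-1}$, and let $\omega_k$ be a scenario of largest total cost under $x^k$. For $k\ge K$ we have $a_k\mathbf 1_{E_k}\le\tilde G^k$. Lemma 3 gives the result.

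*Case 2: infinitely many iterations have all nodes normal.* From $K$ on, the selection rule makes all these iterations produce the same policy $\hat x$. Write $v_n$ for the final value of $v_n^k$. By Lemma 2(a), $\hat x$ is optimal, the final lower bound is $z^*$, and $U_n(\hat x)\le v_n(\hat x_{a(n)})$ for all $n$.

Fix $n$. Apply Lemma 3 with $a_k$ the indicator that all nodes are normal at iteration $k$, and with $\omega_k$ a cheapest scenario through $n$. Then $E_k$ occurs at infinitely many such iterations. By (10) and (11), for all large $k$,
$$\ell_n^k\ \le\ \tilde R_n^{k-1}\ \le\ U_n(\hat x)\ \le\ v_n(\hat x_{a(n)}).$$
For such $k$, if $x_{a(n)}^k=\hat x_{a(n)}$, then $n$ is normal and $x_n^k=\hat x_n$. Induction from the root gives $x^k=\hat x$ for all large $k$. The series therefore has only finitely many nonzero terms. □

### 4.3 General comments

Propositions 1 and 2 use the trial points only through feasibility and (6). They remain valid if the stability functions, or their centers, change between iterations. Proposition 3 does not cover that situation, because Case 2 needs a fixed selection.

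Proposition 1(ii) cannot be strengthened to finite termination. Minimize $u$ over $[0,1]$, with a trivial second stage, $\varphi_1(u)=(u-1)^2$ and initial point $1$. With equality in (8) and $\gamma_1\in(0,1)$, the $k$th trial point and $\mathtt{Gap}^k$ both equal $(1-\gamma_1)^k$.

The constants $\nu$ and $D$ can be very large, so Proposition 1(i) is not a practical estimate of running time.

## 5 Conclusions

Under the assumptions of [14], normal-level ND converges for an elementary reason. Only finitely many iterations add a cut, and every other nonfinal iteration lowers a record by a fixed fraction of the previous gap. With a conditional Borel–Cantelli argument, the same two lemmas cover the sampled algorithm. For a fixed selection of trial points and the sampled minimum upper bound rule, they also make its safeguard unnecessary. We have not settled whether the safeguard can be dropped when stability centers move.

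## Appendix A: Proof of Lemma 3

Replacing $a_k$ by $\min\{a_k,1\}$ affects the convergence of neither series, so assume $a_k\le1$. Put $S_k:=\sum_{i=1}^ka_i\mathbf 1_{E_i}$, with $S_0=0$, and fix a positive integer $c$. The variable $a_k\mathbf 1_{\{S_{k-1}\le c\}}$ is determined before the $k$th draw, and $E_k$ has conditional probability at least $\theta$. Hence
$$\theta\,\mathbb E\sum_{k\ge1}a_k\mathbf 1_{\{S_{k-1}\le c\}}\ \le\ \mathbb E\sum_{k\ge1}a_k\mathbf 1_{E_k}\mathbf 1_{\{S_{k-1}\le c\}}\ \le\ c+1.$$
Thus $\sum_ka_k<\infty$ almost surely on the event $\{\sup_kS_k\le c\}$. Taking the union over $c$ completes the proof. □
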